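# THE IDENTIFIABILITY OF STRONGLY-DECAYING BLOCK SPARSE SIGNALS

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask when linear measurements determine every $\sigma$-strongly-decaying block $K$-sparse signal, whatever decoder is used. For fixed $\sigma>1$ and $K\to\infty$, the sharp bound on the block restricted isometry constant of order $K+1$ is $1-(1+o(1))(\log_\sigma K)/K$. By comparison, block orthogonal matching pursuit is limited to $\sqrt2/2$. A quasi-polynomial algorithm attains the new bound asymptotically, and a polynomial-time algorithm works up to $1-O_\sigma(K^{-1/2})$. Both tolerate $l_2$-bounded noise if the nonzero blocks are large enough. We also bound the number of rows of an arbitrary sensing matrix. For block size one, decay saves no row once the signal length exceeds $(K\sigma)^{O(K^4)}$, and a length exponential in $K$ is needed for this conclusion. For block size $d\ge3$ and $K\ge 2$, decay saves at least $\lfloor d/3\rfloor$ rows at every length of at least $2K$ blocks.

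**Key words** compressed sensing; strongly-decaying; block sparse signal; block-RIP; identifiability

**2020 MR Subject Classification** 94A12; 15A03

## 1 Introduction

Consider the model

$$y=\Phi x+v,\qquad \|v\|_2\le\epsilon, \tag{1.1}$$

where $\Phi\in\mathbb R^{m\times n}$, $n=Ld$, and $x$ consists of blocks $x[1],\dots,x[L]\in\mathbb R^d$. The block restricted isometry constant $\delta_s$ [2] is the least $\delta\ge 0$ such that

$$(1-\delta)\|z\|_2^2\le\|\Phi z\|_2^2\le(1+\delta)\|z\|_2^2 \tag{1.2}$$

for all $z$ with at most $s$ nonzero blocks.

Let $x_1^*\ge x_2^*\ge\cdots$ be the sorted block norms of $x$, and fix $\sigma>1$. The $\sigma$-strongly-decaying block $K$-sparse signals form the set

$$\mathcal S_K=\{x:\ x^*_{K+1}=0,\ \ x_i^*\ge\sigma x_{i+1}^*\ \text{for all } i\}.$$

The positions and the order of the blocks are unknown. Throughout, $K\ge2$ and $L\ge2K$.

Earlier work on this class concerns particular greedy algorithms. For $d=1$ and large enough $\sigma$, Davenport and Wakin [3] proved that orthogonal matching pursuit (OMP) succeeds when $\delta_{K+1}<1/3$, and Xu [4] reached the constant $\sqrt2-1$. Herzet, Drémeau and Soussen [5] found tight conditions in terms of coherence. Wen et al. [6] showed that $\delta_{K+1}<\sqrt2/2$ suffices for block OMP (BOMP) when $\sigma$ is large enough. They also showed that $K$ iterations of BOMP can fail at $\sqrt2/2$ for every $\sigma$. Yang and Wang [1] studied block generalized OMP (BgOMP), which selects $N$ blocks per iteration, under $\delta_{NK+1}<\sqrt2/2$, and conjectured that this constant is sharp. The guarantees for longer runs in [7, 8] use isometry orders well above $2K$.

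Without decay, the limits that apply to all decoders are classical. Uniqueness of block $K$-sparse signals needs exactly $2Kd$ rows (see [9] for $d=1$). The example of Cai and Zhang [10] shows that uniqueness can fail at $\delta_{K+1}=(K+1)/(3K-1)$, which is about $1/3$. The conjecture in [1] leads us to ask for the corresponding limits with decay:

*Which isometry constant, and how many rows, make $\Phi$ injective on $\mathcal S_K$?*

We have not found this question in the literature. Let $\delta_s^*$ be the infimum of $\delta_s$ over all matrices with $n$ columns that are not injective on $\mathcal S_K$. Thus $\delta_s<\delta_s^*$ guarantees uniqueness, and no larger bound does. Theorem 3.4 determines $1-\delta^*_s$ within a factor of two for all $K<s<2K$. For fixed $\sigma$ it gives

$$\delta_{K+1}^*=1-(1+o(1))\frac{\log_\sigma K}{K}\qquad(K\to\infty). \tag{1.3}$$

So any fixed rate of decay moves the limit from about $1/3$ to nearly $1$.

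Theorem 3.5 attains (1.3) with the following algorithm. Like BgOMP it selects $N$ blocks, but it keeps only one. That idea is due to Chatterjee et al. [11]. Here $P^\perp[\Lambda]$ projects onto the orthogonal complement of the column blocks indexed by $\Lambda$.

**Algorithm 1** Select $N$ blocks and keep one

Input: $y$, $\Phi$, $N$, $\epsilon$. Initialize: $\Lambda=\emptyset$.

While $\|P^\perp[\Lambda]y\|_2>\epsilon$:

- Step 1: Choose a set $\Gamma$ of $N$ indices outside $\Lambda$ by one of two rules.
  - Rule G (greedy): start from $\Gamma=\emptyset$ and, $N$ times, add a new index $i$ maximizing $\|\Phi[i]^TP^\perp[\Lambda\cup\Gamma]y\|_2$.
  - Rule E (exhaustive): minimize $\|P^\perp[\Lambda\cup\Gamma]y\|_2$ over $\Gamma$.
- Step 2: Compute the least squares estimate $z$ supported on $\Lambda\cup\Gamma$.
- Step 3: Add to $\Lambda$ one index $i\in\Gamma$ with the largest $\|z[i]\|_2$.

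Output: the least squares estimate $\hat x$ supported on $\Lambda$.

The answer for the number of rows depends on the block size. For $d=1$ and long signals, every matrix needs the full $2K$ rows (Theorem 3.6). For $d\ge3$, fewer than $2Kd$ rows always suffice (Theorem 3.7).

Section 2 fixes notation and gives two lemmas. Section 3 contains the main results, and Section 4 evaluates the bounds numerically. The geometric lemma behind Theorem 3.6 is proved in the Appendix.

## 2 Preliminaries

**Notations** For a set $\Lambda$ of block indices, $\Phi[\Lambda]$ and $x[\Lambda]$ are the corresponding submatrix and subvector. We write $S$ for the block support of $x$, and put

$$\rho=\sum_{i\ge0}\sigma^{-i}=\frac{\sigma}{\sigma-1}.$$

Deleting blocks preserves strong decay. The block norms of a strongly-decaying signal sum to at most $\rho$ times the largest one.

**Lemma 2.1** Let $\delta_s\le\delta<1$ and $0\le t<(1-\delta)/(1+\delta)$. Suppose that $z$ has at most $2s$ nonzero blocks, that $I$ indexes its $s$ largest blocks, and that $\|z[I^c]\|_2^2\le t\|z[I]\|_2^2$. Then

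$$\|\Phi z\|_2\ge\alpha(t)\|z\|_2,\qquad \alpha(t)=\frac{\sqrt{1-\delta}-\sqrt{(1+\delta)t}}{\sqrt{1+t}}.$$

**Proof** By (1.2), $\|\Phi z\|_2\ge\sqrt{1-\delta}\,\|z[I]\|_2-\sqrt{1+\delta}\,\|z[I^c]\|_2$. Now use the hypothesis and $\|z\|_2^2\le(1+t)\|z[I]\|_2^2$. □

**Lemma 2.2** Let $0\le r\le K$ and $|T|=K-r$. Let $u,u'\in\mathcal S_r$ vanish on $T$. If $h$ agrees with $u-u'$ outside $T$, then $h=x-x'$ for some $x,x'\in\mathcal S_K$.

**Proof** Assume that $T=\{1,\dots,K-r\}$. Let $M>0$ bound all block norms of $u,u',h$, let $e\in\mathbb R^d$ be a unit vector, and put $M_i=(3\sigma)^iM$. Outside $T$, set $x=u$ and $x'=u'$. For $i\in T$, set $x[i]=M_ie+h[i]$ and $x'[i]=M_ie$. Both signals decay strongly, because $M_{i+1}-M\ge\sigma(M_i+M)$ for all $i\ge0$. □

## 3 Main Results

Let $s=K+j$ with $1\le j<K$. Define

$$g(p)=\sum_{i=0}^{p-1}(\sigma^{2i}-1),\qquad \psi=\min_{1\le \ell\le K-j}\frac{s+2g(j+\ell)}{\ell},\qquad R=\max\Big\{\frac\psi2,\ \Big(\frac1\psi+\frac\rho K\Big)^{-1}\Big\}, \tag{3.1}$$

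where $\ell$ runs over integers. The first lemma shows that a difference of two signals in $\mathcal S_K$ is concentrated on $s$ blocks.

**Lemma 3.1** Let $x,x'\in\mathcal S_K$, and let $I$ index the $s$ largest blocks of $h=x-x'$. Then $\|h[I^c]\|_2^2\le\|h[I]\|_2^2/R$.

**Proof** Let $J$ index the nonzero blocks of $h$ outside $I$. We may assume that $J\neq\emptyset$ and that the smallest block norm on $I$ is $1$. Put $H=\|h[I]\|_2^2$ and $W=\|h[J]\|_2^2$.

Let $S,S'$ be the two supports, and set $p_1=|I\cap(S\setminus S')|$ and $p_2=|I\cap(S'\setminus S)|$. Since $I\subset S\cup S'$, we have $|I\cap S'|=s-p_1$ and $|I\cap S|=s-p_2$. With $\ell_i=p_i-j$, it follows that

$$|J\cap S'|\le \ell_1,\qquad |J\cap S|\le \ell_2,\qquad 0\le \ell_i\le K-j. \tag{3.2}$$

The restrictions of $h$ to $S\setminus S'$ and to $S'\setminus S$ decay strongly. Hence

$$H\ge s+g(p_1)+g(p_2)\ge\frac\psi2(\ell_1+\ell_2). \tag{3.3}$$

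Blocks in $J$ have norm at most $1$, so $W\le \ell_1+\ell_2\le2H/\psi$.

Moreover, the blocks in $J\setminus S'$ decay strongly, so they contribute at most $\rho$ to $W$. This gives $W\le \ell_1+\rho$, and likewise $W\le \ell_2+\rho$. Averaging these bounds and using (3.3) and $H\ge K$, we get $W\le H(1/\psi+\rho/K)$. □

The next lemma measures the quality of Step 1. For Rule G it adapts the classical estimate for the orthogonal greedy algorithm [12, 13].

**Lemma 3.2** In (1.1), let $x\in\mathcal S_K$, $\delta_{K+1}\le\delta<1$, $\Lambda\subsetneq S$, $N\le K$ and $X=\max_{i\notin\Lambda}\|x[i]\|_2$. Then Step 1 yields

$$\|P^\perp[\Lambda\cup\Gamma]y\|_2\le\epsilon+\omega\sqrt{1+\delta}\,X,$$

where $\omega=\rho\sigma^{-N}$ for Rule E and $\omega=\rho/\sqrt N$ for Rule G.

**Proof** For Rule E, compare with the set of the $N$ largest blocks of $x$ outside $\Lambda$. The remaining part of $x$ has norm at most $\rho\sigma^{-N}X$.

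For Rule G, let $r_k$ be the residual after $k$ selections. Put $e_k=\|r_k\|_2-\epsilon$ and $\gamma_k=\max_i\|\Phi[i]^Tr_k\|_2$. We may assume that $e_N>0$, so that every $e_k$ is positive. Since $r_k$ is orthogonal to the columns of $\Phi[\Lambda]$,

$$\|r_k\|_2^2=\langle r_k,y\rangle\le\gamma_k\rho X+\epsilon\|r_k\|_2 .$$

Thus $\gamma_k\ge\|r_k\|_2e_k/(\rho X)$. With $B=(1+\delta)\rho^2X^2$, we obtain

$$2\|r_k\|_2(e_k-e_{k+1})\ge\|r_k\|_2^2-\|r_{k+1}\|_2^2\ge\frac{\gamma_k^2}{1+\delta}\ge\frac{\|r_k\|_2^2e_k^2}{B}.$$

Hence $e_k-e_{k+1}\ge e_k^3/(2B)$. Convexity of $t\mapsto t^{-2}$ gives $e_{k+1}^{-2}-e_k^{-2}\ge1/B$, and so $e_N\le\sqrt{B/N}$. □

The third lemma makes no assumption on the norms or the conditioning of the columns.

**Lemma 3.3** Let $d=1$ and $r\ge2$. Every real matrix with $2r-1$ rows and at least $(66r\sigma^2)^{32r^4}$ columns has a nonzero null vector $u-u'$, where $u,u'\in\mathcal S_r$ have disjoint supports.

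Its proof is given in the Appendix.

**Theorem 3.4** Let $s=K+j$ with $1\le j<K$.

(i) Suppose that $\delta=\delta_s<(R-1)/(R+1)$ and that $x\in\mathcal S_K$ in (1.1). Then every $\hat x\in\mathcal S_K$ with $\|y-\Phi\hat x\|_2\le\epsilon$ satisfies

$$\|\hat x-x\|_2\le\frac{2\epsilon\sqrt{R+1}}{\sqrt{(1-\delta)R}-\sqrt{1+\delta}} .$$

(ii) Some matrix with $\delta_s\le\psi/(\psi+2)$ is not injective on $\mathcal S_K$. Consequently,

$$\frac2{\psi+2}\le1-\delta_s^*\le\frac2{R+1}\le\frac4{\psi+2}. \tag{3.4}$$

(iii) For fixed $\sigma$, (1.3) holds uniformly in $d$ and $L$.

**Proof** (i) We have $\|\Phi(\hat x-x)\|_2\le2\epsilon$. Apply Lemma 3.1, and then Lemma 2.1 with $t=1/R$.

(ii) Let $\ell$ attain the minimum in (3.1), and put $r=j+\ell$. Take $h$ with $K+r$ nonzero blocks. Two groups of $r$ blocks each have norms $1,\sigma,\dots,\sigma^{r-1}$, and the other $K-r$ blocks have norm $1$. By Lemma 2.2, $h$ is a difference of two elements of $\mathcal S_K$. Also,

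$$\|h\|_2^2=K+r+2g(r)=\ell(\psi+1).$$

Every set of $s$ blocks misses at least $\ell$ blocks of norm at least $1$. Let $\Pi$ be the orthogonal projector onto $h^\perp$. For a unit vector $z$ with at most $s$ nonzero blocks, the Cauchy–Schwarz inequality gives

$$1\ge\|\Pi z\|_2^2=1-\frac{\langle z,h\rangle^2}{\|h\|_2^2}\ge\frac{\ell}{\|h\|_2^2}=\frac1{\psi+1}.$$

So $\Phi=\sqrt{2(\psi+1)/(\psi+2)}\,\Pi$ has $\delta_s\le\psi/(\psi+2)$ and $\Phi h=0$. This is the projector construction of [10], applied to a different null vector. Together with (i) for $\epsilon=0$, it proves (3.4).

(iii) Let $j=1$ and $\lambda=\frac12\log_\sigma K$. For $\ell=\lfloor\lambda-\log_\sigma\lambda\rfloor$ we have $g(1+\ell)=O(K/\lambda^2)$. Hence $\psi\le(1+o(1))K/\lambda$.

Conversely, the numerator in (3.1) is at least $\max\{K,\sigma^{2\ell}\}$. For $\ell\le\lambda$, the quotient is therefore at least $K/\lambda$. For large $K$, the function $\sigma^{2\ell}/\ell$ increases on $[\lambda,\infty)$, so the same bound holds for $\ell>\lambda$. Thus $\psi\sim K/\lambda$. Since $\rho/K=o(1/\psi)$, we also have $R\sim\psi$. Now (3.4) gives (1.3). □

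We next show that a search over all supports is unnecessary.

**Theorem 3.5** In (1.1), let $x\in\mathcal S_K$ and $\delta_{K+1}\le\delta$, and put $\kappa=(1+\delta)/(1-\delta)$. Assume one of the following.

(i) $\delta\le1-36\rho/\sqrt K$. Use Rule G with $N=\lceil80\rho^2\kappa\rceil$, and put $C=18$.

(ii) $0<\eta\le1$, $K\ge K_0(\sigma,\eta)$ is large enough, and $\delta\le1-(1+\eta)(\log_\sigma K)/K$. Use Rule E with $N=\lceil\frac12\log_\sigma K\rceil$, and put $C=32/\eta$.

If $\|x[i]\|_2>C\epsilon/\sqrt{1-\delta}$ for all $i\in S$, then Algorithm 1 stops after exactly $|S|$ iterations with $\Lambda=S$, and

$$\|\hat x-x\|_2\le\frac{\epsilon}{\sqrt{1-\delta}} .$$

**Proof** Put $t=(N-1)/K$ and $\alpha=\alpha(t)$. We first check that $\kappa t<1$, $N\le K$, and

$$\omega\sqrt{1+\delta}\le\frac\alpha4,\qquad \frac8\alpha\le\frac C{\sqrt{1-\delta}} . \tag{3.5}$$

In case (i), $\kappa\le\sqrt K/(18\rho)$, so $t\le\kappa t\le80\rho^2\kappa^2/K<1/4$. Hence $N\le K$ and $\alpha\ge\sqrt{(1-\delta)/5}$. Since $\omega\sqrt{1+\delta}\le\sqrt{(1-\delta)/80}$, (3.5) follows.

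In case (ii), $\kappa\le2K/((1+\eta)\log_\sigma K)$, so $\kappa t\le1/(1+\eta)$. We have $t\to0$ and $1-(1+\eta)^{-1/2}\ge0.29\eta$. For large $K$ this gives $N\le K$ and $\alpha\ge\eta\sqrt{1-\delta}/4$. Since $\omega\sqrt\kappa\le\rho\sqrt{\kappa/K}\to0$, (3.5) follows again.

Now suppose that $\Lambda\subsetneq S$ at the start of an iteration, and let $X$ be as in Lemma 3.2. Then $\|P^\perp[\Lambda]y\|_2\ge\sqrt{1-\delta}\,X-\epsilon>\epsilon$, so the algorithm continues.

The vector $x-z$ from Step 2 has at most $K+N$ nonzero blocks. Its squared norm outside the $K+1$ largest blocks is at most $t$ times its squared norm on them. Lemmas 2.1 and 3.2 and (3.5) give

$$\|x-z\|_2\le\frac{\|y-\Phi z\|_2+\epsilon}{\alpha}\le\frac{2\epsilon}\alpha+\frac X4<\frac X2 .$$

At an index outside $\Lambda$ where $\|x[i]\|_2=X$, we therefore have $\|z[i]\|_2>X/2$. In particular, that index lies in $\Gamma$. At every index outside $S$, we have $\|z[i]\|_2<X/2$. Hence Step 3 adds an element of $S\setminus\Lambda$.

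After $|S|$ iterations $\Lambda=S$, the residual is $P^\perp[S]v$, and the algorithm stops. Finally, $\Phi(\hat x-x)$ is an orthogonal projection of $v$, which gives the error bound. □

Case (i) takes at most $KN\le K^2$ BOMP steps. Case (ii) solves $O(KL^N)$ least squares problems, where $N=O_\sigma(\log K)$. Both cases allow any $\sigma>1$, once $K$ is large enough.

We turn to the number of rows.

**Theorem 3.6** Let $d=1$.

(i) Let $2\le r\le K$ and $n\ge K+(66r\sigma^2)^{32r^4}$. Then every matrix that is injective on $\mathcal S_K$ has at least $K+r$ rows. If this condition on $n$ holds with $r=K$, the least possible number of rows is exactly $2K$.

(ii) If $2K\le n\le\frac12\sigma^{(K-1)/10}$, then some matrix with $2K-1$ rows is injective on $\mathcal S_K$.

**Proof** (i) Suppose that $\Phi$ is injective on $\mathcal S_K$ and that $m\le K+r-1$. Fix a set $T$ of $K-r$ indices. By Lemma 2.2 with $u=u'=0$, the matrix $\Phi[T]$ has full column rank. So $P^\perp[T]\Phi[T^c]$ has rank at most $2r-1$, and it has the same kernel as some matrix with $2r-1$ rows.

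Lemma 3.3 gives a nonzero vector $u-u'$ in this kernel. Adding a suitable vector supported on $T$, we obtain a nonzero $h$ with $\Phi h=0$. Lemma 2.2 now contradicts injectivity. For the last assertion, note that a Vandermonde matrix with $2K$ rows and distinct nodes is injective on all $K$-sparse vectors.

(ii) Put $j=\lfloor K/2\rfloor$, $s=K+j$ and $k=K-j$, so that $s\le3k$. Let $\Phi$ have $2K-1$ rows and independent standard normal entries, and put $\tau=1/(4n^3)$.

The distance from one column to the span of $s-1$ others is distributed as the norm of a standard normal vector in $\mathbb R^k$. It is at most $\tau$ with probability at most $\tau^k$. So all these distances exceed $\tau$ except with probability $n^s\tau^k\le1/4$. By Markov's inequality, $\|\Phi\|_F^2\le2n^2$ with probability at least $1/2$.

Fix a matrix with both properties. For every $s$-sparse $z$,

$$\frac{\tau^2}{n}\|z\|_2^2\le\tau^2\|z\|_\infty^2\le\|\Phi z\|_2^2\le2n^2\|z\|_2^2 .$$

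After rescaling $\Phi$, we have $(1+\delta_s)/(1-\delta_s)\le32n^9$. The numerator in (3.1) is at least $2\sigma^{2j}$, so

$$R\ge\frac{\sigma^{2j}}{K}\ge\frac{2\sigma^{K-1}}{n}>32n^9 .$$

Theorem 3.4(i) gives injectivity. □

One might expect that long block signals likewise need $2Kd$ rows. This is false for $d\ge3$.

**Theorem 3.7** Let $d\ge3$. For all $\sigma>1$, $K\ge2$ and $L\ge2K$, some matrix with $2Kd-\lfloor d/3\rfloor$ rows is injective on $\mathcal S_K$.

**Proof** Let $q=\lfloor d/3\rfloor$. Split each block $h[i]$ into three parts $h^{(1)}[i],h^{(2)}[i],h^{(3)}[i]\in\mathbb R^q$ and $d-3q$ remaining coordinates. Put $t_i=Q^i$, where $Q>1$ is chosen below, and define

$$M_{a,e}(h)=\sum_{i=1}^Lt_i^{\,e}\,h^{(a)}[i],\qquad a=1,2,3,\quad 1-a\le e\le2K-a .$$

The matrix $\Phi$ records every $M_{a,e}$ with $e\ne0$, together with $M_{1,0}-M_{2,0}$ and $M_{2,0}-M_{3,0}$. It also records $2K$ Vandermonde measurements of each remaining coordinate. The number of rows is

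$$3q(2K-1)+2q+2K(d-3q)=2Kd-q .$$

Suppose that $h=x-x'\ne0$ with $x,x'\in\mathcal S_K$ and $\Phi h=0$. Choose $i_1<\dots<i_{2K}$ containing the support of $h$, and put $\tau_k=t_{i_k}$. The remaining coordinates of $h$ vanish, and the three moments $M_{a,0}(h)$ have a common value $z\in\mathbb R^q$. For every polynomial $P$ of degree less than $2K$,

$$\sum_k\tau_k^{1-a}P(\tau_k)\,h^{(a)}[i_k]=(\text{coefficient of }t^{a-1}\text{ in }P)\,z .$$

Take $P$ to be the $k$-th Lagrange polynomial of the nodes $\tau_1,\dots,\tau_{2K}$. This gives $h^{(a)}[i_k]=w_{a,k}z$, where $w_{a,k}$ is the coefficient of $\xi^{a-1}$ in

$$\prod_{l<k}\frac{\xi-\tau_l/\tau_k}{1-\tau_l/\tau_k}\ \prod_{l>k}\frac{1-\xi\tau_k/\tau_l}{1-\tau_k/\tau_l}. \tag{3.6}$$

Since $h\neq0$, we have $z\ne0$. Also $w_{1,k}\ne0$ for every $k$. Thus $h$ has $2K$ nonzero blocks, which forces $x$ and $x'$ to have disjoint supports.

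Every ratio of nodes in (3.6) is at most $1/Q$. As $Q\to\infty$, the polynomial (3.6) therefore tends to $\xi^{k-1}$, uniformly in the choice of indices. Fix $Q=Q(K,\sigma)$ so large that

$$\sigma^{-1/2}\|z\|_2<\|h[i_k]\|_2<\sigma^{1/2}\|z\|_2\qquad(k=1,2,3).$$

Two of these three blocks belong to the same signal, and their norms differ by a factor less than $\sigma$. This contradicts strong decay. □

**Remark 3.8** Theorem 3.7 concerns uniqueness only and makes no claim about stability. Three questions are not settled here:

- whether (1.3) can be attained in polynomial time;
- at which length between the two bounds of Theorem 3.6 the full $2K$ rows become necessary;
- what the least number of rows is for long signals when $d\ge2$.

## 4 Numerical Illustration

The table evaluates (3.4) for $s=K+1$, with the bounds rounded outward. No simulation is involved. For comparison, the third column shows the sufficient bound of [1, Theorem 3.4] for $N=1$. That bound is $(1+\varphi_K(\sigma))^{-1/2}$, where $\varphi_K(\sigma)=\frac{(\sigma^K-1)(\sigma+1)}{(\sigma^K+1)(\sigma-1)}$.

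| $\sigma$ | $K$ | Bound for BOMP | $\delta^*_{K+1}$ is at least | $\delta^*_{K+1}$ is at most |
|---|---|---|---|---|
| 1.1 | 10 | 0.311 | 0.318 | 0.660 |
| 1.1 | 100 | 0.213 | 0.759 | 0.880 |
| 1.1 | 1000 | 0.213 | 0.951 | 0.974 |
| 2 | 10 | 0.500 | 0.789 | 0.895 |
| 2 | 100 | 0.500 | 0.943 | 0.972 |
| 2 | 1000 | 0.500 | 0.990 | 0.995 |

The threshold of the signal class exceeds $\sqrt2/2$ already for $(\sigma,K)=(2,10)$ and $(1.1,100)$.

## Appendix Proof of Lemma 3.3

The proof finds columns at many different scales, makes their directions isotropic, and then samples a linear relation among them. The change of coordinates follows the arguments for John's theorem and Forster's transform [14]. The sampling law is volume sampling [15]. Ramsey-type structure theorems for long vector sequences [16] are related, but we do not use them.

The differences $u-u'$ of disjointly supported elements of $\mathcal S_r$ form a closed cone. Hence the matrices whose kernel contains a unit vector of this cone form a closed set. By density, we may assume that any $2r-1$ columns are linearly independent. Put

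$$p=2r-2,\qquad D=2p^3,\qquad\theta=\frac1{4p\sigma^2}.$$

**Step 1: nested scales.** Let $F_1\subset\mathbb R^{p+1}$ be the set of columns. Given $F_k$, regard $\operatorname{conv}(F_k-F_k)$ as the unit ball of a norm on its span. The set $F_k$ lies in a translate of this ball. By the standard volume bound, it is covered by at most $(1+8/\theta)^{p+1}\le(66r\sigma^2)^{p+1}$ balls of radius $\theta/4$. Let $F_{k+1}$ be the largest intersection of $F_k$ with one of these balls. Then

$$F_{k+1}-F_{k+1}\subset\frac\theta2\operatorname{conv}(F_k-F_k). \tag{A.1}$$

Since $(p+1)D<32r^4$, we have $|F_{D+1}|\ge66r\sigma^2>p+1$.

Fix a column $a\in F_{D+1}$. Let $X_k$ be the image of $F_k\setminus\{a\}$ in $\mathbb R^{p+1}/\mathbb Ra\cong\mathbb R^p$. The images of any $p$ columns other than $a$ are independent. In particular, every $X_k$ spans $\mathbb R^p$. Since $a$ lies in every $F_k$ and maps to zero, (A.1) gives

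$$\max_{X_{k+1}}|f|\le\theta\max_{X_k}|f|\quad\text{for every linear functional } f \text{ on }\mathbb R^p. \tag{A.2}$$

**Step 2: a change of coordinates.** For $\det A=1$, let

$$E(A)=\sum_{k=1}^D\log\max_{w\in X_k}\|Aw\|_2 .$$

Each $X_k$ spans, so $E(A)\to\infty$ as $\|A\|\to\infty$. Thus $E$ has a minimizer. After a change of coordinates, which preserves (A.2), we may assume that the identity $I_p$ is a minimizer.

Let $\lambda_k=\max_{w\in X_k}\|w\|_2$, and let $Y_k\subset X_k$ be the set where this maximum is attained. By (A.2), $\lambda_{k+1}\le\theta\lambda_k$. Write $\bar w=w/\|w\|_2$. We claim that

$$\frac DpI_p\in\sum_{k=1}^D\operatorname{conv}\{\bar w\bar w^T:w\in Y_k\}.$$

All matrices on both sides have trace $D$. If the claim failed, separation would give a symmetric matrix $B$ of trace zero with

$$\sum_{k=1}^D\max_{w\in Y_k}\bar w^TB\bar w<0 .$$

This sum is the right derivative of $E(e^{tB})$ at $t=0$, which contradicts minimality.

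Hence there is a probability measure $\mu$ on $Y_1\cup\dots\cup Y_D$ with

$$\mu(Y_k)=\frac1D,\qquad \mathbb E_\mu\,\bar w\bar w^T=\frac1pI_p . \tag{A.3}$$

**Step 3: a random basis.** Let $Z_t$ be the expected squared volume of the parallelepiped spanned by $\bar w_1,\dots,\bar w_t$, where the $w_i$ are independent with law $\mu$. By (A.3), the expected squared distance of $\bar w$ from a fixed $t$-dimensional subspace is $(p-t)/p$. Thus $Z_{t+1}=Z_t(p-t)/p$. In particular, $Z_p>0$ and $Z_{p-1}/Z_p=p$.

Draw $(w_1,\dots,w_p)$ from the law $\nu$ with density $\det(\bar w_1,\dots,\bar w_p)^2/Z_p$ relative to $\mu^{\otimes p}$. These vectors almost surely form a basis. Fix also $w_0\in X_{D+1}$. It is shorter than each of them, and hence distinct from them.

Let $d_i$ be the distance of $\bar w_i$ from the span of the other $p-1$ basis vectors. Let $V_i$ be the squared volume spanned by those $p-1$ vectors after normalization. The squared determinant equals $d_i^2V_i$, so

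$$\nu\Big(d_i<\frac1{2p}\Big)\le\frac{Z_{p-1}}{4p^2Z_p}=\frac1{4p}. \tag{A.4}$$

For distinct $i,j\in\{0,\dots,p\}$, choose a functional $f_{ij}=f_{ji}$ of norm one that vanishes on the $p-1$ vectors $w_l$ with $l\notin\{i,j\}$. Make this choice depend on those vectors only. For $i\ge1$, let $\mathcal B_{ij}$ be the event

$$|f_{ij}(\bar w_i)|\ge\frac1{4p}\quad\text{and}\quad\sigma^{-1}|f_{ij}(w_j)|<|f_{ij}(w_i)|<\sigma|f_{ij}(w_j)| .$$

Fix all vectors except $w_i$, and put $b=|f_{ij}(w_j)|$. On $\mathcal B_{ij}$ we have $b/\sigma<\|w_i\|_2<4p\sigma b$. Since $4p\sigma^2=1/\theta$, this open interval contains at most one $\lambda_k$. So the admissible $w_i$ have $\mu$-measure at most $1/D$. The squared determinant is at most $V_i$, and therefore

$$\nu(\mathcal B_{ij})\le\frac{Z_{p-1}}{DZ_p}=\frac pD . \tag{A.5}$$

There are $p$ events in (A.4) and $p^2$ events in (A.5). Their probabilities sum to at most $1/4+1/2<1$. Fix a basis for which none of them occurs.

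**Step 4: the null vector.** There is a relation $\sum_{l=0}^pc_lw_l=0$ with every $c_l\ne0$, because any $p$ of these vectors are independent. Fix distinct $i,j$ and put $f=f_{ij}$. For the same reason, $f(w_i)$ and $f(w_j)$ are nonzero, and

$$c_if(w_i)+c_jf(w_j)=0 .$$

The basis dual to $\bar w_1,\dots,\bar w_p$ has norms $1/d_l\le2p$. Expanding $f$ in this dual basis gives

$$1\le2p\sum_{l\in\{i,j\}\setminus\{0\}}|f(\bar w_l)| .$$

After exchanging $i$ and $j$ if necessary, we have $i\ge1$ and $|f(\bar w_i)|\ge1/(4p)$. Since $\mathcal B_{ij}$ does not occur, $|c_j/c_i|\notin(1/\sigma,\sigma)$. Thus the $2r-1$ numbers $|c_l|$ differ pairwise by factors of at least $\sigma$.

Lifting the relation to $\mathbb R^{p+1}$ adds one more coefficient, possibly zero, on the column $a$. We obtain a nonzero null vector $h$ with at most $2r$ nonzero entries. Sort these $2r$ coefficients by magnitude. Any three consecutive ones include two of the $c_l$, so $h^*_k\ge\sigma h^*_{k+2}$ for $1\le k\le 2r-2$.

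Let $u$ consist of the entries of $h$ of odd rank, and let $-u'$ consist of those of even rank. Then $u,u'\in\mathcal S_r$ have disjoint supports, and $h=u-u'$. □
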